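\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Few Diffusion Steps Force a Short Latent Code:\\ A Sharp Inverse Theorem for Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
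\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler needs few steps when the data are a Gaussian mixture with small latent entropy. We prove a converse, with no structural assumption on the data. Consider a $K$-step DDPM-type sampler with any network and any time grid, possibly tuned to the target. Suppose that its trajectory is within Kullback--Leibler divergence $\cE$ of the true reverse process. This is the error that pathwise convergence proofs control, and it equals the gap in the variational training bound. We show that the data, at the terminal noise level, then have a discrete latent code whose typical length is $O(K^2(1+\cE)^2)$, with a residual close to Gaussian noise. The constant is universal, there are no logarithmic factors, and the power of $K$ is optimal. In particular, every well-separated uniform mixture of entropy $H$ has trajectory error at least of order $\sqrt H/K$, and orthogonal centers attain this rate. The main tool is a bound on the speed at which a Gaussian channel can reveal a code of given length.
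\end{abstract}

\section{Introduction}

Diffusion models generate data with very many coordinates in comparatively few steps. Aghapour and Bayraktar \cite{AB} proposed that the reason is a compact discrete representation. For data $Z=\mu_J+\eps G_0$, with a discrete index $J$ and Gaussian noise $G_0$, they bounded the discretization error of a $K$-step sampler by $H(J)/K$, up to logarithms. They noted that their theorem does not say which distributions have such a representation.

Low entropy is one of several known sufficient conditions for fast sampling. We ask whether it is necessary. Could a distribution with no short latent description be tracked in a few steps, given the right network and the right schedule?

The schedule is the difficulty. The discretization error is the area between a monotone denoising curve and a staircase supported on the grid. In high dimension this curve can have abrupt transitions. If they could be arbitrarily abrupt, one grid point after each transition would make the area small, however much information the data contained. This mechanism does save steps. We show that it can save at most a square root.

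Let $X$ be the data at the terminal noise level, and let $\sigma$ be the residual scale used by the sampler. Let $\cE$ be the KL divergence between the true and the simulated trajectories. Theorem~\ref{thm:main} constructs a discrete variable $J$ with probabilities $\pi_j$, centers $\mu_j$, and a standard Gaussian $G$ independent of $J$, such that
\[
 \E\sqrt{\log(1/\pi_J)}\le CK(1+\cE),
 \qquad
 \E\norm{X-\mu_J-\sigma G}\le C\sigma K(1+\cE).
\]
The noise $\sigma G$ has norm about $\sigma\sqrt d$, while neither bound involves $d$. Thus accuracy with $K\ll\sqrt d$ steps forces the data to be close to a Gaussian mixture, most of whose mass lies on $e^{O(K^2)}$ components.

Theorem~\ref{thm:mixtures} shows that the exponent $K^2$ is optimal. Corollary~\ref{cor:iff} combines the converse with an upper bound. After a small part of the mass is discarded, the required number of steps lies between the square root of the code length and the code length itself, up to one logarithm. So for this class of samplers and this error, a short latent code is both necessary and sufficient for ignoring the dimension. The statements concern trajectories because they are false for the last iterate alone (Remark~\ref{rem:marginal}).

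\section{Related Work}

\paragraph{Sufficient conditions.}
Pathwise KL analysis gives step counts that are nearly linear in the ambient dimension \cite{BDDD}, in an intrinsic dimension \cite{PAD,HWC}, or in the latent entropy \cite{AB}. Li, Cai and Wei \cite{LCW} treat approximate Gaussian mixtures in total variation. The representation of the error as an area associated with the minimum mean-square error (MMSE) appears in \cite{RP,ABZ,AB}. Wainwright \cite{W} bounds the error by a denoising growth complexity, and bounds that complexity by rate--distortion and other quantities. He also shows that his bound is sharp in the limit of short steps, and identifies the optimal fine-grid behavior. These results pass from structure to accuracy. We pass from accuracy at a finite $K$ to structure.

\paragraph{Lower bounds.}
Jiao, Zhou and Li \cite{JZL} give a lower bound for DDPM on a Gaussian target. Xun and Price \cite{XP} use random codebooks to show that $\widetilde\Omega(\sqrt d)$ score queries can be needed by any algorithm. Matching algorithms appear in \cite{Q1,Q2}, and parallel lower bounds in \cite{KW}. These works concern the output law for specially chosen targets. Our bound concerns a narrower class of algorithms and a stronger error, but it applies to each target separately.

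\paragraph{Sharp transitions.}
A random code of entropy $H$ is revealed in a window of relative width about $H^{-1/2}$ \cite{XP,CW}. The same scale occurs in channel dispersion \cite{PPV}. Lemma~\ref{lem:speed} shows that no code has a narrower window, even when its residuals are not exactly Gaussian. The proof compares two statistically close experiments, in the spirit of Chatterjee's lower bounds on fluctuations \cite{Ch}.

\paragraph{Stability of Gaussian inequalities.}
Eldan, Lehec and Shenfeld \cite{ELS} showed that low-entropy Gaussian mixtures have small log-Sobolev deficit, and asked for a converse. Dolbeault, Esteban, Figalli, Frank and Loss \cite{DEFFL} proved dimension-free Hellinger stability. Our auxiliary Lemma~\ref{lem:mass} is a statement of this kind. We need it for large deficits, so we include a proof. Stability alone does not give Theorem~\ref{thm:main}, because a tuned grid can make the error much smaller than the deficit divided by $K$.

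\section{Problem Setup and Sampling Procedure}

Let $X_t=Z+W_t$ be the Brownian noising of data $Z\in\R^d$. Fix a terminal time $\delta>0$ and a sampler parameter $\eps\ge0$. Put
\[
 X:=X_\delta,\qquad \sigma^2:=\delta+\eps^2 .
\]
Let $p$ be the density of $X$, and let $\varphi_\mu$ be the density of $\cN(\mu,\sigma^2I_d)$. The letters $c,C$ denote positive universal constants.

Take a deterministic grid $T=t_0>\dots>t_K=\delta$ with $K\ge1$, and set $a_k=(t_k+\eps^2)/(t_{k-1}+\eps^2)$. A \emph{$K$-step sampler} is a process
\begin{equation}\label{eq:sampler}
\begin{aligned}
 \widehat X_0&=b_0+\sqrt{T+\eps^2}\,\xi_0,\\
 \widehat X_k&=a_k\widehat X_{k-1}+(1-a_k)\,b_k(\widehat X_0,\dots,\widehat X_{k-1})
 +\sqrt{(t_k+\eps^2)(1-a_k)}\,\xi_k .
\end{aligned}
\end{equation}
The $\xi_k$ are independent standard Gaussians, $b_0$ is a vector, and the other $b_k$ are arbitrary measurable functions.

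With a learned score $\widehat s$, the choice $b_k=\widehat X_{k-1}+(t_{k-1}+\eps^2)\widehat s_{t_{k-1}}(\widehat X_{k-1})$ gives the sampler of \cite{AB}, except that our initial variance is $T+\eps^2$ instead of $T$. We call the sampler \emph{exact} when $\widehat s$ is the true score and $b_0=\E X$. After the usual rescaling, $\eps=0$ and $\eps=1$ give the two transition variances proposed for DDPM in \cite{HJA}.

The \emph{trajectory error} is
\[
 \cE:=\KL\bigl(\Law(X_{t_0},\dots,X_{t_K})\,\big\|\,\Law(\widehat X_0,\dots,\widehat X_K)\bigr).
\]
It includes initialization, discretization and score error. It also equals the expected variational bound on the negative log-likelihood of $X$, minus the differential entropy of $X$.

In all lemmas and proofs we rescale space so that $\sigma=1$. We use the regularized signal-to-noise ratio $\eta=1/(t+\eps^2)\in(0,1]$ and the process $Y_\eta:=\eta X_t$, with $Y_0=0$. Then
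\[
 Y_\eta=\eta X+(\text{a standard Brownian bridge independent of }X).
\]
Write $\eta_k=1/(t_k+\eps^2)$, $\eta_{-1}=0$, $\widehat Y_k=\eta_k\widehat X_k$ and $\widehat Y_{-1}=0$. The sampler becomes
\[
 \widehat Y_k=\widehat Y_{k-1}+(\eta_k-\eta_{k-1})b_k+\sqrt{\eta_k-\eta_{k-1}}\,\xi_k,
 \qquad 0\le k\le K.
\]
The drift of $Y$ and its energy are
\[
 M_\eta:=\frac{\E[X\mid Y_\eta]-Y_\eta}{1-\eta},
 \qquad g(\eta):=\E\norm{M_\eta}^2,\qquad 0\le\eta<1.
\]
By Tweedie's formula, the exact sampler freezes $M$ at the left end of each step. For the mixtures of \cite{AB}, $M_\eta$ is the posterior mean of the center and $g'=-\mmse'$.

\section{Analysis of the Sampler}

The law of $(X_t)_{t\ge\delta}$ is determined by $p$, so we place our assumption directly on $p$.

\begin{assumption}\label{ass}
The density $p$ is bounded and has finite second moment.
\end{assumption}

This holds whenever $\E\norm Z^2<\infty$. Neither the density bound nor the moment enters the lower bounds.

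\begin{definition}
A \emph{Gaussian code} for $p$ is a finite or countable decomposition
\[
 p=\sum_jp_j,\qquad 0\le p_j\le\varphi_{\mu_j},\qquad \pi_j:=\int p_j>0 .
\]
Its token $J$ has joint density $p_j(x)$ with $X$. The length of token $j$ is $\ell(j):=\log(1/\pi_j)$, so that $H(J)=\E\,\ell(J)$.
\end{definition}

\begin{remark}
A mixture $Z=\mu_J+\eps G_0$ gives a Gaussian code with $p_j=\pi_j\varphi_{\mu_j}$. In a general code, the residual $X-\mu_j$ given $J=j$ is Gaussian noise conditioned on a possibly randomized event of probability $\pi_j$. Hence $\ell(j)$ also bounds the KL divergence of the residual from Gaussian noise. Short codes need not exist, since $\pi_j\le\int\sqrt{p\,\varphi_{\mu_j}}$. For $X\sim\cN(0,2\sigma^2I_d)$, every token has length at least $cd$.
\end{remark}

\begin{theorem}[Inverse theorem]\label{thm:main}
Under Assumption~\ref{ass}, there is a Gaussian code for $p$ such that every $K$-step sampler, on every grid and for every $K$, satisfies
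\[
 \E\sqrt{\ell(J)}\le CK(1+\cE).
\]
Consequently:
\begin{enumerate}
\item[(i)] for each $\alpha\in(0,1)$, a set of at most $\exp\bigl(CK^2(1+\cE)^2/\alpha^2\bigr)$ tokens has probability at least $1-\alpha$;
\item[(ii)] there is a coupling with $G\sim\cN(0,I_d)$, independent of $J$, such that
\[
 \E\norm{X-\mu_J-\sigma G}\le C\sigma K(1+\cE).
\]
\end{enumerate}
\end{theorem}

The next result treats the targets of \cite{AB} and establishes sharpness.

\begin{theorem}[Separated mixtures]\label{thm:mixtures}
Let $Z=U+\eps G_0$, where $G_0$ is an independent standard Gaussian and $U$ is uniform on $N\ge2$ centers. Put $H=\log N$, and suppose that all pairwise distances are at least $8\sigma\sqrt H$.
\begin{enumerate}
\item[(a)] Every $K$-step sampler has $\cE\ge c\sqrt H/K$. Every token of every Gaussian code for $p$ has length at least $H/6$.
\item[(b)] If the centers are orthogonal with norm $\sigma\sqrt{32H}$, then for each $K\ge20\sqrt H$ there is a grid on which the exact sampler has $\cE\le C\sqrt H/K$.
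\item[(c)] If the centers are the vertices of a cube, every $K$-step sampler has $\cE\ge cH/K$.
\end{enumerate}
\end{theorem}

Taking $K=\lceil20\sqrt H\rceil$ in (b) gives bounded error, while all tokens have length at least $cK^2$. So the power of $K$ in Theorem~\ref{thm:main} is optimal. When $\eps=0$, the separation condition holds for every set of distinct centers once $\delta$ is small.

For $\alpha\in(0,1)$, define the code length at tolerance $\alpha$ by
\[
 L_\alpha:=\min\Bigl\{\log N:\ \int\min\Bigl(p,\sum_{j=1}^N\varphi_{\mu_j}\Bigr)\ge1-\alpha
 \text{ for some }\mu_1,\dots,\mu_N\Bigr\}.
\]
Centers may repeat, here and below. Consider the densities that satisfy Assumption~\ref{ass} and are within total variation $\alpha$ of $p$. Let $K_\alpha$ be the least $K$ for which one of them has a $K$-step sampler with $\cE\le1$.

\begin{corollary}[When dimension can be ignored]\label{cor:iff}
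Let $R=\E\norm Z^2<\infty$. For $0<\alpha<1/2$,
\[
 c\,\alpha\sqrt{L_{2\alpha}}\ \le\ K_\alpha\ \le\
 C(1+L_\alpha)\log\Bigl(2+L_\alpha+d+\frac{R+\eps^4d/\delta}{\sigma^2}\Bigr).
\]
\end{corollary}

When the last ratio is polynomial in $d$, it follows that $K_\alpha$ is polylogarithmic in $d$ for every fixed $\alpha$ if and only if the same is true of $L_\alpha$.

\paragraph{Proof sketch.}
The measure $\eta(1-\eta)g'(\eta)\,d\eta$ describes when the reverse process resolves information. Its total mass is
\[
 \cD:=\int_0^1\eta(1-\eta)g'(\eta)\,d\eta,
\]
a symmetrized form of the complexity in \cite{W}. By Lemma~\ref{lem:area}, a grid has small error only if most of this mass lies just before grid points. Suppose that $p$ lies under $e^{O(D)}$ Gaussians and has overlap at most $e^{-D}$ with every Gaussian $\varphi_\mu$. Lemma~\ref{lem:speed} bounds the density of the measure by $CD^{3/2}$ in the variable $\log(\eta/(1-\eta))$. Lemma~\ref{lem:mass} shows that its total mass is at least $cD$. The mass is therefore spread over a set of length at least $cD^{-1/2}$, which forces error $c\sqrt D/K$. Appendix~\ref{app:main} splits an arbitrary density into parts of this kind.

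\begin{lemma}\label{lem:area}
Let $\eta^+$ be the smallest of $\eta_0,\dots,\eta_K$ that is at least $\eta$. Under Assumption~\ref{ass}, every sampler satisfies
\[
 \cE\ge\frac12\int_0^1(\eta^+-\eta)\,g'(\eta)\,d\eta ,
\]
with equality for the exact sampler.
\end{lemma}

This is the area formula of \cite{RP,ABZ,AB}. Appendix~\ref{app:facts} derives the version used here.

\begin{lemma}[Speed limit]\label{lem:speed}
If $p\le\sum_{j=1}^N\varphi_{\mu_j}$, then for almost every $\eta\in(0,1)$,
\[
 \eta^2(1-\eta)^2g'(\eta)\le C(\log2N)^{3/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:mass}
Under Assumption~\ref{ass}, there is $\mu\in\R^d$ with $\int\sqrt{p\,\varphi_\mu}\ge e^{-C\cD}$.
\end{lemma}

These are proved in Appendices~\ref{app:speed} and~\ref{app:mass}. They combine as follows.

\begin{proposition}\label{prop:flat}
Suppose that $p\le\sum_{j=1}^N\varphi_{\mu_j}$, and that $\int\sqrt{p\,\varphi_\mu}\le e^{-L}$ for all $\mu$, where $L>0$. Then every $K$-step sampler has
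\[
 \cE\ge\frac{cL^2}{K(\log2N)^{3/2}} .
\]
\end{proposition}

\begin{proof}
The first hypothesis implies Assumption~\ref{ass}. Also $1\le\sum_j\int\min(p,\varphi_{\mu_j})\le Ne^{-L}$, so $L\le\log N$. Lemmas~\ref{lem:speed} and~\ref{lem:mass} give
\[
 \eta^2(1-\eta)^2g'\le A:=C_1(\log2N)^{3/2},\qquad \cD\ge m:=c_1L,
\]
where we may take $c_1\le1\le C_1$. Then $w:=m/(2AK)\le1$.

Put $\theta(\eta)=\log(\eta/(1-\eta))$ and $\theta(1)=\infty$. Since $d\theta=d\eta/(\eta(1-\eta))$, the measure $\eta(1-\eta)g'\,d\eta$ has density at most $A$ in $\theta$. The set where $\theta(\eta^+)-\theta(\eta)\le w$ has $\theta$-length at most $Kw$, so it has mass at most $m/2$. Outside this set,
\[
 \eta^+-\eta=\eta^+(1-\eta)\bigl(1-e^{\theta(\eta)-\theta(\eta^+)}\bigr)\ge\frac w2\,\eta(1-\eta).
\]
Lemma~\ref{lem:area} now gives $\cE\ge wm/8=m^2/(16AK)$.
\end{proof}

The exponent in Lemma~\ref{lem:speed} is essential. With $2$ in place of $3/2$, this lower bound would not grow with the code length.

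\begin{remark}[Width of critical windows]
Let $U$ take $N$ values with arbitrary probabilities, and let $\mmse(\lambda)$ be its MMSE given $\sqrt\lambda\,U+G$. Apply Lemma~\ref{lem:speed} to $X=\sqrt{2\lambda}\,U+G$ at $\eta=1/2$, where $g'$ is continuous. This gives
\[
 \lambda^2\,|\mmse'(\lambda)|\le C(\log2N)^{3/2}.
\]
The I-MMSE identity \cite{GSV} gives $\int_0^\infty\lambda^2|\mmse'(\lambda)|\,d\log\lambda=2H(U)$. For a uniform code, any fixed fraction of this integral therefore occupies a length at least of order $H(U)^{-1/2}$ in $\log\lambda$, whatever the geometry of the centers.
\end{remark}

\begin{remark}[Why the residual may be non-Gaussian]
Let $Z\sim\cN(0,d^{-1/2}I_d)$, $\delta=1$ and $\eps=0$. The sampler with all $b_k=0$ has $\cE=\KL(p\,\|\,\varphi_0)\le1/4$. Yet $I(Z;X)=\frac d2\log(1+d^{-1/2})$ is of order $\sqrt d$. So accuracy does not bound the mutual information of the data channel. A Gaussian code can absorb this weak signal into its residual.
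\end{remark}

\begin{remark}[Why the trajectory is needed]\label{rem:marginal}
Let $\sigma=1$, and let the centers be uniform on $\{-a,a\}^d$. Then $M_\eta=a\tanh(aY_\eta)$ coordinatewise. Run the exact sampler with $K=1$ and $\eta_0=a^{-3/2}$, and let $a\to\infty$ with $d$ fixed. Given $\widehat Y_0$, the output is Gaussian with covariance $(1-\eta_0)I_d$. Its mean differs from $a\,\mathrm{sign}(\widehat Y_0)$ by a vector tending to zero in probability. The signs are uniform, so the total variation error of the output tends to zero. All tokens nevertheless have length at least $cd$, by Theorem~\ref{thm:mixtures}(a).
\end{remark}

\section*{Limitations}
The results measure trajectory KL and describe the data at the terminal noise level. The means in \eqref{eq:sampler} are unrestricted, but the grid is deterministic and the variances belong to the family indexed by $\eps$. We do not treat state-dependent step sizes, learned covariances, rejection steps or ODE solvers. The code in Theorem~\ref{thm:main} is shown to exist, and we give no efficient way to learn it.

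\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We build the code greedily, group its tokens by length, and apply Proposition~\ref{prop:flat} to each group.

\paragraph{The code.}
Set $r_0=p$. As long as $r_{j-1}\ne0$, choose $\mu_j$ to maximize $\int\min(r_{j-1},\varphi_\mu)$. This function of $\mu$ is positive, continuous and vanishes at infinity, so a maximizer exists. Put
\[
 p_j=\min(r_{j-1},\varphi_{\mu_j}),\qquad r_j=r_{j-1}-p_j .
\]
The masses $\pi_j=\int p_j$ are nonincreasing and summable. If the procedure does not stop, the limit $r_\infty$ satisfies $\int\min(r_\infty,\varphi_0)\le\pi_j\to0$, so $r_\infty=0$ almost everywhere. In either case $p=\sum_jp_j$ is a Gaussian code.

\paragraph{Groups of tokens.}
Fix a $K$-step sampler with trajectory law $Q$ and $\cE<\infty$. Let $B\ge1$ be a universal constant, chosen below, and put $D_i=4^iB^2K^2$. Group $0$ consists of the tokens with $\ell(j)<D_1$. For $i\ge1$, group $i$ consists of those with $D_i\le\ell(j)<4D_i$. Let $q_i$ be the probability of group $i$. Call $i\ge1$ \emph{heavy} if $q_i\ge e^{-D_i/2}$.

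For heavy $i$, let $p^{(i)}=q_i^{-1}\sum_{j\in\text{group }i}p_j$. The group has at most $q_ie^{4D_i}$ tokens. Repeating each center $\lceil1/q_i\rceil$ times shows that $p^{(i)}$ lies under a sum of $N\le2e^{4D_i}$ Gaussians. Since $D_i\ge4$, we have $\log2N\le5D_i$.

Let $j_0$ be the first token of the group. Then $q_ip^{(i)}\le r_{j_0-1}$. By the greedy choice, for every $\mu$,
\[
 \int\min(p^{(i)},\varphi_\mu)\le\frac{\pi_{j_0}}{q_i}\le e^{-D_i/2}.
\]
For probability densities $u,v$, Cauchy--Schwarz gives $(\int\sqrt{uv})^2\le2\int\min(u,v)$. Hence $\int\sqrt{p^{(i)}\varphi_\mu}\le e^{-D_i/8}$.

Let $P^{(i)}$ be the law of $(X_{t_0},\dots,X_{t_K})$ when $X$ has density $p^{(i)}$. Proposition~\ref{prop:flat} allows arbitrary functions $b_k$, so it applies to $p^{(i)}$ and the same sampler $Q$. For a universal $c_0\le1$,
\[
 \KL(P^{(i)}\|Q)\ge c_0\sqrt{D_i}/K=c_0B\,2^i .
\]
Choose $B=2/c_0$.

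\paragraph{Summation.}
Let $\mathcal I$ be a finite set of heavy indices. Define a label $I$ to be the group of $J$ if that group is in $\mathcal I$, and $0$ otherwise. Comparison with the weights $2^{-i-1}$ gives
\[
 H(I)\le\E(I+1)\log2\le1+\sum_{i\in\mathcal I}q_i2^i .
\]
Conditioning the true trajectory on $I$ increases its average divergence from $Q$ by the mutual information between $I$ and the trajectory. Therefore
\[
 2\sum_{i\in\mathcal I}q_i2^i\le\sum_{i\in\mathcal I}q_i\KL(P^{(i)}\|Q)\le\cE+H(I).
\]
It follows that $\sum_{i\in\mathcal I}q_i2^i\le\cE+1$, and the same bound holds for the sum over all heavy indices. The remaining indices contribute at most $1+\sum_{i\ge1}2^ie^{-4^i/2}\le2$. Thus
\[
 \E\sqrt{\ell(J)}\le\sum_{i\ge0}q_i\sqrt{D_{i+1}}\le2BK(\cE+3).
\]

Part (i) follows from Markov's inequality, because at most $e^x$ tokens have length at most $x$. For (ii), note that $\KL(p_j/\pi_j\,\|\,\varphi_{\mu_j})\le\ell(j)$. Talagrand's inequality \cite{Ta} states that $W_2^2(\nu,\varphi_\mu)\le2\KL(\nu\|\varphi_\mu)$ when $\sigma=1$. So, given $J=j$, we can couple $X$ to $\mu_j+G$ with expected distance at most $\sqrt{2\ell(j)}$. The conditional law of $G$ does not depend on $j$. Averaging over $j$ completes the proof. \qed

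\section{The Gaussian channel and proof of Lemma~\ref{lem:area}}\label{app:facts}

The process $Y$ is the F\"ollmer process of $p$. We use the following standard facts, valid whenever $\KL(p\|\varphi_0)<\infty$, and in particular under Assumption~\ref{ass}. See \cite{Le} and \cite[Section~3]{ELS}, and \cite[Theorem~8.1]{LS} for the filtering equations.

\begin{enumerate}
\item[(F1)] $Y$ is Markov and $dY_\eta=M_\eta\,d\eta+dB_\eta$, where $B$ is a Brownian motion in the filtration of $Y$. For $\eta<1$, $M$ is a square-integrable martingale. For $0<\eta<1$, $M_\eta$ is the gradient of the log-density of $\Law(Y_\eta)$ with respect to $\cN(0,\eta I)$, evaluated at $Y_\eta$.
\item[(F2)] For every $\mu\in\R^d$ and $0<\eta\le1$,
\[
 \KL\bigl(\Law(Y_\eta)\,\|\,\cN(\eta\mu,\eta I)\bigr)=\frac12\int_0^\eta\E\norm{M_s-\mu}^2\,ds .
\]
\item[(F3)] For a square-integrable function $V$ of $X$,
\[
 d\,\E[V\mid Y_\eta]=\frac{\Cov(V,X\mid Y_\eta)}{1-\eta}\,dB_\eta .
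\]
In particular $dM_\eta=\Gamma_\eta\,dB_\eta$, where $\Cov(X\mid Y_\eta)=(1-\eta)I+(1-\eta)^2\Gamma_\eta$. Thus $g$ is locally absolutely continuous on $[0,1)$, with $g'=\E\norm{\Gamma}_F^2\ge0$.
\item[(F4)] Let $S_s=sV+W'_s$, where $V$ is square-integrable and $W'$ is an independent Brownian motion. Put $e(s)=\E\tr\Cov(V\mid S_s)$. Then $e$ is absolutely continuous with $e'(s)=-\E\norm{\Cov(V\mid S_s)}_F^2$, and $2I(V;S_s)=\int_0^se$ by \cite{GSV}.
\end{enumerate}

These facts use only that $Y$ is a Brownian bridge given its endpoint. By scaling, they hold on any time horizon. They also hold for the increments of $Y$ over a subinterval, conditionally on the past; the drift is then still $M$.

They can be conditioned on side information as well. Suppose that the bridge is independent of $(X,S)$ and that $I(S;X)<\infty$. Write $M^S,\Gamma^S$ for the objects defined from $\Law(X\mid S)$. Then $\E[M^S_\eta\mid Y_\eta]=M_\eta$. Subtracting (F2) from its conditional version gives
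\begin{equation}\label{eq:side}
 \int_0^1\E\norm{M^S_\eta-M_\eta}^2\,d\eta=2I(S;X).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Apply the chain rule for KL, and then (F2) on each step conditionally on the past. With $b_k$ evaluated on the true trajectory,
\begin{align*}
 2\cE&=\sum_{k=0}^K\int_{\eta_{k-1}}^{\eta_k}\E\norm{M_\eta-b_k}^2\,d\eta\\
 &=\sum_{k=0}^K\int_{\eta_{k-1}}^{\eta_k}\bigl(g(\eta)-g(\eta_{k-1})\bigr)\,d\eta
 +\sum_{k=0}^K(\eta_k-\eta_{k-1})\,\E\norm{M_{\eta_{k-1}}-b_k}^2 .
\end{align*}
The second equality is martingale orthogonality. The last sum is nonnegative and vanishes for the exact sampler. By Tonelli's theorem, the sum before it equals $\int_0^1(\eta^+-\eta)g'(\eta)\,d\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

For a random vector $V$, write $\norm V_q=(\E\norm V^q)^{1/q}$. We first bound the slope of $g$ by the change of the drift across a surrounding window. This step uses no code.

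\begin{lemma}\label{lem:window}
Let $\eta_*\ge0$ and $\tau>0$ satisfy $\eta_*+4\tau<1$. Put $V=\sqrt\tau\,(M_{\eta_*+4\tau}-M_{\eta_*})$, and suppose that $\norm V_4<\infty$. Then for $1\le s<u\le2$,
\[
 \tau\bigl(g(\eta_*+u\tau)-g(\eta_*+s\tau)\bigr)\le11\,(u-s)\,\norm V_2\bigl(\norm V_4^2+\norm V_2\bigr).
\]
\end{lemma}

\begin{proof}
Work conditionally on $Y_{\eta_*}$. Until the last sentence, all norms and expectations are conditional. The process
\[
 \widetilde Y_r=\tau^{-1/2}\bigl(Y_{\eta_*+r\tau}-Y_{\eta_*}-r\tau M_{\eta_*}\bigr),\qquad 0\le r\le4,
\]
is a Brownian bridge given its endpoint. Its drift is $\widetilde M_r=\sqrt\tau(M_{\eta_*+r\tau}-M_{\eta_*})$, and $V=\widetilde M_4$ is a function of $\widetilde Y_4$. Introduce
\[
 S=V+G',\qquad \zeta_r=\widetilde Y_r/\sqrt r,
\]
where $G'$ is an independent standard Gaussian. Then $\widetilde M_r=\E[S\mid\zeta_r]$. We show that the pairs $(S,\zeta_s)$ and $(S,\zeta_u)$ have close laws, and then transfer a predictor of $S$ from one pair to the other.

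\emph{Step 1: the two laws are close.}
By (F2) and (F4),
\[
 \E\,\KL\bigl(\Law(\widetilde Y_4\mid S)\,\|\,\cN(0,4I)\bigr)
 =\frac12\int_0^4\E\norm{\widetilde M_r}^2dr+I(S;V)\le\frac52\norm V_2^2 .
\]
The energy of the conditional drift is nondecreasing. Hence, by the conditional form of (F2),
\[
 \E\norm{\widetilde M^S_3}^2\le\int_3^4\E\norm{\widetilde M^S_r}^2dr\le5\norm V_2^2 .
\]
Let $\gamma$ be the standard Gaussian measure, and let $f$ be the density of $\Law(\zeta_3\mid S)$ with respect to $\gamma$. It is smooth and positive. By (F1), $\nabla\log f(\zeta_3)=\sqrt3\,\widetilde M_3^S$, so
\begin{equation}\label{eq:fisher}
 \E\int\frac{\norm{\nabla f}^2}{f}\,d\gamma\le15\norm V_2^2 .
\end{equation}

For $r<3$, the bridge property shows that $\Law(\zeta_r\mid S)$ has $\gamma$-density
\[
 f_\vartheta(y)=\int f(y\cos\vartheta+z\sin\vartheta)\,\gamma(dz),\qquad\cos\vartheta=\sqrt{r/3}.
\]
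We use the Gaussian rotation of Maurey and Pisier \cite{Pi}. Put $y'=y\cos\vartheta+z\sin\vartheta$ and $z'=-y\sin\vartheta+z\cos\vartheta$. Under $\gamma\otimes\gamma$ these are independent standard Gaussians. We have $\partial_\vartheta f_\vartheta(y)=\int\ip{\nabla f(y')}{z'}\,\gamma(dz)$, where \eqref{eq:fisher} and Fubini's theorem justify the differentiation. By Cauchy--Schwarz,
\[
 \int\frac{(\partial_\vartheta f_\vartheta)^2}{f_\vartheta}\,d\gamma
 \le\iint\frac{\ip{\nabla f(y')}{z'}^2}{f(y')}\,\gamma(dy)\gamma(dz)
 =\int\frac{\norm{\nabla f}^2}{f}\,d\gamma .
\]
The left side is $4\norm{\partial_\vartheta\sqrt{f_\vartheta}}^2_{L^2(\gamma)}$. On $1\le r\le2$ we have $|d\vartheta/dr|^2=1/(4r(3-r))\le1/8$. Let $\rho_r$ be the joint density of $(S,\zeta_r)$. Integrating in $\vartheta$ and averaging over $S$ yields
\begin{equation}\label{eq:hell}
 h:=\norm{\sqrt{\rho_u}-\sqrt{\rho_s}}_{L^2}\le\sqrt{15/32}\,(u-s)\norm V_2\le(u-s)\norm V_2 .
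\end{equation}

\emph{Step 2: transferring the predictor.}
Let $\bar\rho_r$ be the density of $\zeta_r$, and let $\Omega=\{y:\bar\rho_s(y)\le4\bar\rho_u(y)\}$. Outside $\Omega$ we have $\bar\rho_u\le(\sqrt{\bar\rho_s}-\sqrt{\bar\rho_u})^2$. Hellinger distance decreases under marginalization, so $\Prob(\zeta_u\notin\Omega)\le h^2$. Define
\[
 \psi(y)=\E[V\mid\zeta_u=y]\,\mathbf 1_\Omega(y),\qquad
 \Psi_r=2\ip{\psi(\zeta_r)}{S}-\norm{\psi(\zeta_r)}^2 .
\]
Completing the square gives $\E\Psi_s\le\E\norm{\widetilde M_s}^2$. By Cauchy--Schwarz,
\[
 \E\Psi_u=\E\bigl[\norm{\widetilde M_u}^2\mathbf 1_\Omega(\zeta_u)\bigr]\ge\E\norm{\widetilde M_u}^2-h\norm V_4^2 .
\]
For both $r=s$ and $r=u$, the definition of $\Omega$ gives $\norm{\psi(\zeta_r)}_4\le\sqrt2\norm V_4$ and $\norm{\psi(\zeta_r)}_2\le2\norm V_2$. Since $G'$ is independent of $\zeta_r$, the $L^2$ norm of $\ip{\psi(\zeta_r)}{G'}$ equals $\norm{\psi(\zeta_r)}_2$. Therefore
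\[
 \norm{\Psi_r}_2\le5\norm V_4^2+4\norm V_2 .
\]
Factoring $\rho_u-\rho_s=(\sqrt{\rho_u}-\sqrt{\rho_s})(\sqrt{\rho_u}+\sqrt{\rho_s})$ gives $\E\Psi_u-\E\Psi_s\le h(\norm{\Psi_u}_2+\norm{\Psi_s}_2)$. Together with \eqref{eq:hell}, these bounds show that
\[
 \E\norm{\widetilde M_u}^2-\E\norm{\widetilde M_s}^2\le(u-s)\norm V_2\bigl(11\norm V_4^2+8\norm V_2\bigr).
\]
Finally, average over $Y_{\eta_*}$, using martingale orthogonality on the left and Cauchy--Schwarz on the right.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
Put $D=\log2N$. Given $X=x$, draw $J=j$ with probability proportional to $\varphi_{\mu_j}(x)$, independently of the bridge. The joint density of $(J,X)$ is at most $\varphi_{\mu_j}(x)$. So the law of $(J,Y)$ is at most $N$ times a reference law under which $J$ is uniform and $W^\circ_\eta:=Y_\eta-\eta\mu_J$ is an independent Brownian motion. We have
\[
 M_\eta-\mu_J=\bigl(\E[\mu_J\mid Y_\eta]-\mu_J\bigr)+\frac{\E[W^\circ_1-W^\circ_\eta\mid Y_\eta]}{1-\eta},
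\]
with expectations taken under the true law.

For the second term, let $v(Y_\eta)$ be a unit vector in its direction. The variable $\ip{v}{W^\circ_1-W^\circ_\eta}/\sqrt{1-\eta}$ is standard normal under the reference law. Under the true law, its absolute value exceeds $x$ with probability at most $2Ne^{-x^2/2}$. By conditional Jensen, the second term has $L^4$ norm at most $C\sqrt{D/(1-\eta)}$.

For the first term, let $J'$ be a conditionally independent copy of $J$ given $Y_\eta$. Then $W^\bullet:=Y_\eta-\eta\mu_{J'}$ has the same law as $W^\circ_\eta$. Let $\Theta(w)$ be the maximum of $|\ip wv|$ over the directions $v=(\mu_i-\mu_j)/\norm{\mu_i-\mu_j}$ with $\mu_i\ne\mu_j$, or $0$ if there are none. Since $\eta(\mu_J-\mu_{J'})=W^\bullet-W^\circ_\eta$,
\[
 \eta\norm{\mu_J-\mu_{J'}}\le\Theta(W^\bullet)+\Theta(W^\circ_\eta).
\]
A union bound gives $\Prob(\Theta(W^\circ_\eta)>x\sqrt\eta)\le2N^3e^{-x^2/2}$. By Jensen, the first term has $L^4$ norm at most $C\sqrt{D/\eta}$. Hence
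\begin{equation}\label{eq:fourth}
 \norm{M_\eta-\mu_J}_4\le C\sqrt{\frac D{\eta(1-\eta)}} .
\end{equation}

Fix a point $\eta$ at which $g$ is differentiable. Take $\tau=\eta(1-\eta)/8$ and $\eta_*=\eta-3\tau/2$. Both endpoints $r\in\{\eta_*,\eta_*+4\tau\}$ satisfy $r(1-r)\ge\eta(1-\eta)/2$. By \eqref{eq:fourth}, the vector $V$ of Lemma~\ref{lem:window} has $\norm V_2\le\norm V_4\le C\sqrt D$. Set $s=3/2$ in that lemma and let $u\downarrow s$. This gives $\tau^2g'(\eta)\le CD^{3/2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

We observe the drift through a second Gaussian channel. The use of a noisy observation to control the Frobenius norm of a conditional covariance comes from stochastic localization \cite{El,EM}.

\begin{lemma}\label{lem:two}
Let $Y$ be a F\"ollmer process on $[0,1]$ as in Appendix~\ref{app:facts}, with endpoint $X$ and drift $M$. Let $V$ be a square-integrable $\R^d$-valued function of $X$, and let $S_s=sV+W'_s$, where $W'$ is a Brownian motion independent of $Y$. Put
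\[
 \Delta=\int_0^1\E\norm{V-M_\eta}^2d\eta,\qquad\Phi=2I(V;S_1),\qquad\bar V_s=\E[V\mid S_s].
\]
Then $\E\norm{V-\bar V_1}^2\le\Phi\le76\Delta$ and $\E\,\KL\bigl(\Law(X\mid S_1)\,\|\,\cN(\bar V_1,I)\bigr)\le C\Delta$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Cov(V\mid S_s,Y_\eta)$, $\Gamma=\Gamma^{S_s}_\eta$ and $e(s,\eta)=\E\tr\Sigma$. The function $e$ is nonincreasing in each variable. By (F4), $\Phi=\int_0^1e(s,0)\,ds$. Thus $e(1,0)\le\Phi<\infty$.

The joint conditional covariance of $(V,X)$ is positive semidefinite. Hence
\[
 \Cov(V,X\mid S_s,Y_\eta)=\Sigma^{1/2}O\,\bigl((1-\eta)I+(1-\eta)^2\Gamma\bigr)^{1/2}
\]
for some matrix $O$ of operator norm at most $1$. The squared Frobenius norm of this matrix is
\[
 \tr\Bigl(O^\top\Sigma O\bigl((1-\eta)I+(1-\eta)^2\Gamma\bigr)\Bigr)
 \le(1-\eta)\tr\Sigma+(1-\eta)^2\norm\Sigma_F\norm\Gamma_F .
\]
By (F3), $-\partial_\eta e\le e/(1-\eta)+\E[\norm\Sigma_F\norm\Gamma_F]$. Let $\kappa=1/25$ and integrate over the triangle $\mathcal T=\{0\le s\le1,\ 0\le\eta\le\kappa s\}$. Using $e(s,\kappa s)\le\E\norm{V-M_{\kappa s}}^2$, we obtain
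\begin{equation}\label{eq:triangle}
 \Phi\le25\Delta+\frac\Phi{24}
 +\Bigl(\iint_{\mathcal T}\E\norm\Sigma_F^2\Bigr)^{1/2}\Bigl(\iint_{\mathcal T}\E\norm\Gamma_F^2\Bigr)^{1/2}.
\end{equation}

For the first integral, apply (F4) conditionally on $Y_\eta$:
\[
 \iint_{\mathcal T}\E\norm\Sigma_F^2\le\int_0^\kappa e(\eta/\kappa,\eta)\,d\eta\le\kappa\Phi .
\]
For the second, put $\beta(s)^2=\int_0^1\E\norm{M^{S_s}_\eta-\bar V_s}^2d\eta$. Split the difference as $(M^{S_s}-M)+(M-V)+(V-\bar V_s)$. By \eqref{eq:side} and $2I(S_s;X)\le\Phi$,
\begin{equation}\label{eq:beta}
 \beta(s)\le\sqrt\Phi+\sqrt\Delta+\sqrt{e(s,0)} .
\end{equation}
Given $S_s$, the process $M^{S_s}$ is a martingale and $\bar V_s$ is constant. Therefore
\[
 \int_0^\kappa\E\norm\Gamma_F^2\,d\eta=\E\norm{M^{S_s}_\kappa-M^{S_s}_0}^2
 \le\E\norm{M^{S_s}_\kappa-\bar V_s}^2\le\frac{\beta(s)^2}{1-\kappa}.
\]
By \eqref{eq:beta}, $\norm\beta_{L^2[0,1]}\le2\sqrt\Phi+\sqrt\Delta$. Since $\sqrt{\kappa/(1-\kappa)}\le1/4$, inequality \eqref{eq:triangle} becomes
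\[
 \Phi\le25\Delta+\frac\Phi{24}+\frac\Phi2+\frac{\Phi+\Delta}8 .
\]
This gives $\Phi\le76\Delta$. By (F2), the expected divergence in the statement equals $\beta(1)^2/2$, and \eqref{eq:beta} bounds it by $C\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Apply Lemma~\ref{lem:two} to the process $(\sqrt2\,Y_{\eta/2})_{\eta\le1}$, whose drift is $M_{\eta/2}/\sqrt2$. Take $V=M_{1/2}/\sqrt2$. Then
\[
 \Delta=\int_0^{1/2}\bigl(g(1/2)-g(\eta)\bigr)d\eta=\int_0^{1/2}\eta\,g'(\eta)\,d\eta\le2\cD .
\]
Put $S=S_1$ and $\mu(S)=\sqrt2\,\bar V_1$. The lemma bounds each of
\[
 I(S;V),\qquad\E\norm{M_{1/2}-\mu(S)}^2,\qquad
 \E\,\KL\bigl(\Law(Y_{1/2}\mid S)\,\|\,\cN(\mu(S)/2,I/2)\bigr)
\]
by $C\cD$.

Given $Y_{1/2}$, the increment $Y_1-Y_{1/2}$ is independent of $S$. By (F2), the expected divergence of its law given $(Y_{1/2},S)$ from $\cN(\mu(S)/2,I/2)$ is
\[
 \frac12\int_{1/2}^1\E\norm{M_\eta-\mu(S)}^2d\eta
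 =\frac12\int_{1/2}^1(1-\eta)g'(\eta)\,d\eta+\frac14\E\norm{M_{1/2}-\mu(S)}^2\le C\cD .
\]
Let $\nu_S=\Law(X\mid S)$. The chain rule and data processing give $\E\,\KL(\nu_S\|\varphi_{\mu(S)})\le C\cD$. Also $\E\,\KL(\nu_S\|p)=I(S;X)\le I(S;V)\le C\cD$. So for some value of $S$, the pair $(\nu,\mu)$ satisfies
\[
 C\cD\ge\KL(\nu\|p)+\KL(\nu\|\varphi_\mu)\ge-2\log\int\sqrt{p\,\varphi_\mu},
\]
where the last step is Jensen's inequality.
\end{proof}

\section{Proofs of Theorem~\ref{thm:mixtures} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
(a) Here $p=N^{-1}\sum_j\varphi_{\mu_j}$. For any $\mu$, all but at most one of the centers are at distance at least $4\sqrt H$ from $\mu$. Thus
\[
 \int\sqrt{p\,\varphi_\mu}\le N^{-1/2}\sum_je^{-\norm{\mu-\mu_j}^2/8}
 \le N^{-1/2}\Bigl(1+\frac{N-1}{N^2}\Bigr)\le\frac54N^{-1/2}\le N^{-1/6}.
\]
This bounds the probability of every token. Proposition~\ref{prop:flat} with $L=H/6$ gives the bound on $\cE$.

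(b) Let $a=\sqrt{32H}$, use the variable $x=a\sqrt\eta\in[0,a]$, and put $\chi(x)=g(\eta)/a^2$. If $w_j$ are the posterior probabilities of the centers, then $\chi(x)=\E\sum_jw_j^2$. The most likely center is the true one with probability $\Prob(\Xi\le x)$, where
\[
 \Xi=\max_{2\le j\le N}G_j-G_1
\]
and the $G_j$ are independent standard normals. Since $\sum_jw_j^2\le\max_jw_j$, we have $\chi(x)\le\Prob(\Xi\le x)$. Comparing the squared error of the posterior mean with that of the most likely center gives $1-\chi(x)\le2\Prob(\Xi>x)$.

The variable $\Xi$ is a $\sqrt2$-Lipschitz function of a Gaussian vector, and $x_0:=\E\Xi\in[0,\sqrt{2H}]$. By Gaussian concentration, the measure $d\chi$ has mass at most $3e^{-y^2/4}$ outside $[x_0-y,x_0+y]$. Hence
\[
 \int(1+|x-x_0|)^2\,d\chi(x)\le C .
\]

Let $m=\lfloor K/2\rfloor$, so that $m\ge a+1$. Use as grid points the endpoint $a$ and those numbers $x_0\pm(m/i-1)$, $1\le i\le m$, that lie in $(0,a)$. Add arbitrary points to reach exactly $K$ steps. Since $m/i-m/(i+1)\le2m/(i+1)^2$, the next grid point after $x$ satisfies $x^+-x\le2(1+|x-x_0|)^2/m$. By Lemma~\ref{lem:area},
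\[
 \cE=\frac12\int\bigl((x^+)^2-x^2\bigr)\,d\chi\le a\int(x^+-x)\,d\chi\le\frac{Ca}m\le\frac{C\sqrt H}K .
\]

(c) Let the cube have $2^n$ vertices, and choose coordinates along its edges. Then $g'=ng_1'$, where $g_1$ belongs to a one-dimensional mixture with two centers at distance at least $8\sqrt{\log2}$. Apply part (a) to the exact sampler for that mixture. It gives $\int(\eta^+-\eta)g_1'\ge c/K$ on every grid. Lemma~\ref{lem:area} then gives $\cE\ge cn/K$.
\end{proof}

For the corollary, we extend the upper bounds of \cite{AB,W} from mixtures to Gaussian codes.

\begin{lemma}\label{lem:upper}
Let $p$ satisfy Assumption~\ref{ass} and have a Gaussian code with $H(J)\le H$, where $H>0$. Suppose that its relative Fisher information $F(p):=\int\norm{x+\nabla\log p(x)}^2p(x)\,dx$ is finite. Put $\Lambda=1+\log_+(KF(p)/H)$. If $K\ge4\Lambda$, there is a grid on which the exact sampler has $\cE\le17\Lambda H/K$.
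\end{lemma}

\begin{proof}
The increments $Y_{1/2}$ and $Y_1-Y_{1/2}$ have the same law. Their joint divergence from $\cN(0,I/2)^{\otimes2}$ is $\KL(p\|\varphi_0)$. So by (F2),
\[
 2I(Y_{1/2};Y_1-Y_{1/2})=\int_0^1g-2\int_0^{1/2}g=\int_0^1\min(\eta,1-\eta)\,g'(\eta)\,d\eta\ge\cD .
\]
Given $J=j$, their mutual information is at most their divergence from $\cN(\mu_j/2,I/2)^{\otimes2}$. This divergence equals $\KL(p_j/\pi_j\|\varphi_{\mu_j})\le\ell(j)$. Removing the conditioning costs at most $H(J)$. Thus $\cD\le4H$.

Space $\theta(\eta_0),\dots,\theta(\eta_{K-1})$ evenly from $-\Lambda$ to $\Lambda$. The mesh is $w\le4\Lambda/K\le1$. On $[\eta_0,\eta_{K-1}]$ we have $\eta^+-\eta\le(e^w-1)\eta(1-\eta)\le2w\,\eta(1-\eta)$. This range contributes at most $w\cD\le16\Lambda H/K$ to $\cE$.

Elsewhere $\eta^+-\eta\le e^{-\Lambda}$. When $F(p)$ is finite, the martingale $M$ is closed by $X+\nabla\log p(X)$ \cite[Section~3]{ELS}, so $\int_0^1g'\le F(p)$. The two end intervals therefore contribute at most $e^{-\Lambda}F(p)\le H/K$.
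\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For the lower bound, apply Theorem~\ref{thm:main}(i) to a density $p'$ attaining $K_\alpha$. We obtain at most $\exp(CK_\alpha^2/\alpha^2)$ centers with $\int\min(p',\sum_j\varphi_{\mu_j})\ge1-\alpha$. Replacing $p'$ by $p$ loses at most $\alpha$. Hence $L_{2\alpha}\le CK_\alpha^2/\alpha^2$.

For the upper bound, take $N=e^{L_\alpha}$ centers attaining $L_\alpha$, and put $u=\sum_j\varphi_{\mu_j}$. Let $p'$ be $\min(p,u)$, normalized to have mass one. Then $p'$ is within total variation $\alpha$ of $p$, and $p'\le2\min(p,u)$. List each center twice, and split $p'$ in proportion to these $2N$ Gaussians. This is a Gaussian code with entropy at most $H:=\log2N$.

It remains to bound $F(p')$. Write $X=Z+\sqrt\delta\,G$. Tweedie's formula and $\delta+\eps^2=1$ give
\[
 X+\nabla\log p(X)=\E[Z-\eps^2\delta^{-1/2}G\mid X],
\]
so $F(p)\le R+\eps^4d/\delta$. The set $\{p\le u\}$ contributes at most $2F(p)$ to $F(p')$. On $\Omega=\{u<p\}$ we have $\int_\Omega u\le1$ and $\int_\Omega\norm x^2u\le R+d$. For every $y>0$, Cauchy--Schwarz gives
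\[
 \int_\Omega\frac{\norm{\nabla u}^2}u\le\sum_j\int_\Omega\norm{x-\mu_j}^2\varphi_{\mu_j}
 \le y+N\,\E(\norm G^2-y)_+ .
\]
With $y=C(d+\log N)$, the last term is at most $1$. Therefore
\[
 F(p')\le C\bigl(R+\eps^4d/\delta+d+L_\alpha\bigr).
\]
Lemma~\ref{lem:upper} now gives $\cE\le1$ for $p'$ with the stated number of steps.
\end{proof}

\end{document}
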